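\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\mt}[1]{\mathbf{#1}}
\newcommand{\A}{\mt A}
\newcommand{\I}{\mt I}
\newcommand{\K}{\mt K}
\newcommand{\Rm}{\mt R}
\newcommand{\z}{\mt z}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Pc}{\mathcal P}

\title{Evaluating full multigrid exactly in linear work and logarithmic parallel time on local hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full multigrid needs $O(N)$ operations for a problem with $N$ unknowns, but it makes of order $\log^2N$ consecutive visits to the levels. Its parallel time is therefore usually given as $O(\log^2N)$. This time is commonly shortened by changing the method, for instance by truncating the hierarchy and solving the coarsest-level problem approximately.

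We show that the method need not be changed. Assume that the smoothers and transfer operators are linear and local, and that the levels are nested graphs of polynomial growth with bounded coarsening ratios and geometrically decreasing sizes. If the coarsest-level problem has bounded size and cost, then in exact arithmetic the vector returned by full multigrid can be computed in parallel time $O(\log N)$, setup included. This takes at most $\delta N$ additional operations, for any fixed $\delta>0$. No symmetry, definiteness or convergence is assumed. If the coarsest-level solve is also linear, $s$ V-cycles can be evaluated in time $O(\log N+\log^2s)$ with $s^{O(1)}N$ operations. Large coarsest-level problems and arbitrary approximate solvers are allowed at the cost of the solver calls and the time of $O(1)$ coarsest-level inner products per call. As an application, linear finite element discretizations of uniformly elliptic equations with merely bounded measurable coefficients, on uniformly refined meshes, are solved to full multigrid accuracy in work $O(N)$ and parallel time $O(\log N)$.
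\end{abstract}

\section{Introduction}\label{sec:intro}

A multigrid method moves through a hierarchy of levels and applies a few sparse matrices on each of them. With enough processors every visit to a level takes constant time, so the parallel time is proportional to the number of visits. For $N$ unknowns this gives $O(\log N)$ for one V-cycle, $O(s\log N)$ for $s$ V-cycles, and $O(\log^2N)$ for full multigrid (FMG); see, e.g., \cite{Brandt,Chow}, \cite[Chapter~6]{TOS} and \cite[Section~6.4]{ABKS}. The elementary lower bound is smaller: a number that depends on $N$ inputs needs $\log_2N$ rounds of binary operations. Most of the visits are to coarse levels, where there is little arithmetic to do.

Many remedies have been proposed. One can move the coarse problems to fewer processors \cite{ROM}, or stop coarsening early and solve a large coarsest-level problem approximately. Vacek, Carson and Soodhalter \cite{VCS} analyze the second option for the V-cycle. They ask how to save effort on the coarsest level while staying close to the iterates of the original method, and they list FMG and the W-cycle among the open cases. Other approaches treat the levels additively \cite{BPX}, concurrently \cite{GVR} or asynchronously \cite{WPC}, or use several coarse grids at once \cite{FM}; see \cite{MT} for a comparison of some of them. These methods have different iterates and need their own convergence theory. Segmental refinement reduces communication but keeps the depth of FMG \cite{ABKS}.

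Less is known about reorganizations that keep the iterates. A single V-cycle can be rewritten in additive form \cite{VY}. Blocking covers \cite{LRT,KCD} reduce the data movement in repeated linear iterations, including multigrid relaxations, by precomputing how the fine part responds to a few coarse variables. General depth reduction for polynomials \cite{VSBR}, applied to FMG with linear components, gives time $O(\log N\log\log N)$ with polynomially larger work. Among other solvers, the fast Fourier transform takes time $O(\log N)$ and work $O(N\log N)$ for constant coefficients on a box. Diagonally dominant symmetric systems can be solved in polylogarithmic time and nearly linear work \cite{PS}. Pan and Reif \cite{PR92} state linear work and logarithmic time for piecewise constant coefficients; as we understand it, their count assumes an iteration that reduces the error by a fixed factor with a bounded number of sparse products on each level. We know of no published way to evaluate FMG itself in linear work and time $o(\log^2N)$.

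We prove that the waiting can be removed without changing the iterates. We assume that all operations above the coarsest level are linear and local, and that the levels are nested graphs of polynomial growth with bounded coarsening ratios and geometrically decreasing sizes. The matrix entries are arbitrary, and arithmetic is exact. When the coarsest level has bounded size and is solved by a fixed matrix, the results are as follows.
\begin{itemize}
\item The output of FMG can be computed in time $O(\log(1/\delta)\log N)$ with at most $\delta N$ more operations than FMG itself uses, setup included (Theorem~\ref{thm:fmg}).
\item The F-cycle can be evaluated in work $O(N)$ and time $O(\log N)$, and $s$ V-cycles in work $s^{O(1)}N$ and time $O(\log N+\log^2s)$ (Theorem~\ref{thm:poly}).
\item Logarithmic time persists when every bit operation is counted, for data of polylogarithmic length and with polylogarithmic overhead in work (Theorem~\ref{thm:bits}).
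\item Linear finite element problems on uniformly refined meshes, with uniformly elliptic bounded measurable coefficients, can be solved to FMG accuracy in work $O(N)$ and time $O(\log N)$ (Theorem~\ref{thm:pde}).
\end{itemize}
The order $\log N$ is optimal whenever one entry of the result depends on a fixed fraction of the right-hand side. As in \cite{VCS}, the coarsest-level solver may also be an arbitrary nonlinear procedure on a large problem. It then receives the same right-hand sides as in the original method. The time of its calls, and of $O(1)$ coarsest-level inner products per call, is added to the bounds.

The idea is to regard all vectors that the method ever computes as the unknowns of one triangular linear system. Sorted by level, this system is block tridiagonal, and we eliminate the levels from fine to coarse. The Schur complements are exactly sparse, because information travels a bounded distance per step. In FMG their fill grows polynomially with the distance from the finest level, while the levels shrink geometrically. Eliminating fine scales is familiar from numerical homogenization \cite{MP,Owhadi}, where sparsity is approximate and comes from ellipticity. To invert all Schur complements at once we overlap Newton--Schulz iterations \cite{Schulz} across the levels. This kind of overlapping is the stream contraction of Pan and Reif \cite{PR91,Reif}. Finally, we merge the levels into layers whose thickness pays for the depth of one matrix product.

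Section~\ref{sec:notation} fixes the setting and gives an example. Section~\ref{sec:analysis} develops and analyzes the elimination, and Section~\ref{sec:cycles} applies it to particular cycles. Sections~\ref{sec:bits} and~\ref{sec:pde} treat bit operations and elliptic problems, and Section~\ref{sec:concl} lists what remains open. Each theorem is placed after the derivation that proves it.

\section{Notation and motivating example}\label{sec:notation}

A computation consists of additions, subtractions and multiplications of two numbers, and of calls to a coarsest-level solver. Its \emph{work} is the number of arithmetic operations outside these calls. Its \emph{parallel time} is the length of the longest chain of dependent operations, where a call counts with its own parallel time. A value may be read any number of times. Without calls, work $W$ and time $T$ give time $O(W/p+T)$ on $p$ processors \cite{Brent}.

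The inputs are the entries of the matrices and vectors that define the multigrid method. The pattern of operations depends only on the graphs introduced below and on the cycle, and it is regarded as given. All arithmetic on the entries is counted. Logarithms are to base two unless indicated.

\subsection{Local hierarchies}

The levels are $0,\dots,J$, with $J\ge1$ the finest. Level $j$ has $n_j\ge1$ unknowns, and $N=n_J\ge2$. Each level carries a graph $\Gr_j$, whose vertices we call cells, and every unknown is assigned to a cell. For $j\ge1$, every cell of $\Gr_j$ has a parent in $\Gr_{j-1}$. We assume that there are constants $c\ge2$, $d\ge1$ and $0<\theta<1$ with the following properties.
\begin{itemize}
\item[(H1)] A cell has at most $c$ unknowns and at most $c$ children. The parents of adjacent cells are equal or adjacent.
\item[(H2)] A ball of radius $r\ge1$ in $\Gr_j$ contains at most $cr^d$ cells.
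\item[(H3)] $n_j\le c\,\theta^{\,i-j}n_i$ for all $j\le i$.
\end{itemize}
By (H3), $J=O(\log N)$. The \emph{ancestor} of an unknown on its own level is its cell, and its ancestors on coarser levels are obtained by taking parents. By (H1), taking parents does not increase distances.

A matrix that maps level $j'$ to level $j$, with $|j-j'|\le1$, is \emph{local} if it couples only unknowns whose ancestors on level $\min\{j,j'\}$ are at distance at most $c$. Such a matrix has $O(1)$ nonzero entries in each row and column. Appendix~\ref{app} checks these conditions for uniformly refined meshes, where $d$ is the space dimension.

\subsection{Multilevel schemes}

A \emph{scheme} is a fixed sequence of $m$ steps. Step $t$ produces a vector $\z_t$ on a level $\ell(t)$, in one of two ways. A \emph{linear step} is
\begin{equation}\label{eq:step}
\z_t=\mt h_t+\sum_{t'<t}\K^{t,t'}\z_{t'}.
\end{equation}
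Here $\mt h_t$ is a given vector, and $\K^{t,t'}$ is a given local matrix if $|\ell(t)-\ell(t')|\le1$ and is zero otherwise. A \emph{solver step} has $\ell(t)=0$. It passes an earlier vector $\z_{t^-}$ of level $0$ to the coarsest-level solver and stores the answer as $\z_t$.

Nothing is assumed about the solver. It may be nonlinear and may remember its earlier calls. An example is the conjugate gradient method with the relative residual criterion or the absolute criteria of \cite[Sections~4 and~5]{VCS}. We write $q$ for the number of solver steps and $T_0$ for the sum of their parallel times. If $\Gr_0$ has a bounded number of cells, we may declare all of them adjacent. Multiplication by any given matrix on level $0$, such as $\A_0^{-1}$, is then a linear step, and a method with this coarsest-level solve has $q=0$.

Let the system matrices $\A_j$, the prolongations $\mt P_j$, and the smoothing matrices $\mt M_j,\mt N_j$ be local. On a level $j\ge1$ the V-cycle performs
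\begin{align*}
\mt v_j&\leftarrow\mt v_j+\mt M_j(\mt f_j-\A_j\mt v_j),
&\mt f_{j-1}&\leftarrow\mt P_j^\top(\mt f_j-\A_j\mt v_j)&&\text{before the recursive call},\\
\mt v_j&\leftarrow\mt v_j+\mt P_j\mt v_{j-1},
&\mt v_j&\leftarrow\mt v_j+\mt N_j(\mt f_j-\A_j\mt v_j)&&\text{after it}.
\end{align*}
If every result is stored as a new vector, these assignments are linear steps. The same holds for a fixed number of Jacobi, polynomial or multicolor Gauss--Seidel sweeps, pointwise or with blocks of bounded size. Lexicographic Gauss--Seidel and line relaxation are not local and are not covered.

We use only that a V-cycle has a bounded number of steps on each level, a bounded number of terms in each step, and at most one solver step. The word V-cycle will therefore also cover additive cycles with these properties.

FMG first forms $\mt b_J=\mt b$ and $\mt b_{j-1}=\mt P_j^\top\mt b_j$, and then runs through the stages $0,\dots,J$. Stage $0$ computes $\mt x_0$ from $\mt b_0$ by a coarsest-level solve. Stage $j\ge1$ interpolates $\mt x_{j-1}$ by a local matrix and applies a fixed number $\nu$ of V-cycles for $\A_j\mt x_j=\mt b_j$.

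The quantity that governs our bounds is
\[
m_j=\text{the number of steps on the levels }j,\dots,J.
\]
For $s$ V-cycles, $m_j=O(s(J-j+2))$. In FMG, level $j$ takes part in at most $\nu(J-j+1)$ cycles, so $m_j=O((J-j+2)^2)$. The F-cycle satisfies the same bound.

Implied constants depend on $c,d,\theta$ and on fixed parameters of the cycle, such as $\nu$. They do not depend on $J$, on the level sizes, or on the entries of any matrix.

\subsection{Motivating example}\label{sec:example}

Let $\mt r^{(k)}$ be the residual after $k$ V-cycles for $\A\mt x=\mt b$, where $\A=\A_J$. Let $\mt f_0^{(k)}$ and $\mt v_0^{(k)}$ be the input and the output of the coarsest-level solver in cycle $k$. The matrices $\mt T$ and $\mt S$ of \cite{VCS} carry a residual to the coarsest level and a correction back, so that
\[
\mt f_0^{(k)}=\mt T\mt r^{(k-1)},\qquad
\mt r^{(k)}=\mt F\mt r^{(k-1)}-\A\mt S\mt v_0^{(k)}.
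\]
Here $\mt F$ propagates the residual when the coarsest-level correction is omitted. Eliminating the residuals gives
\begin{equation}\label{eq:example}
\mt f_0^{(k)}=\mt T\mt F^{k-1}\mt r^{(0)}-\sum_{l<k}\mt T\mt F^{k-1-l}\A\mt S\,\mt v_0^{(l)}.
\end{equation}
Given the vectors $\mt T\mt F^{k}\mt r^{(0)}$ and the $n_0\times n_0$ matrices $\mt T\mt F^{k}\A\mt S$, the coarsest level can produce its own right-hand sides. This is the principle of blocking covers \cite{LRT}.

By itself, \eqref{eq:example} saves no time, since applying $\mt F^k$ takes $k$ passes through the hierarchy. Forming the matrices also adds work. Two questions arise.
\begin{enumerate}
\item Can such response matrices be computed on all levels at once, in about the time of one pass through the hierarchy?
\item For which cycles can this be done in linear work?
\end{enumerate}

\section{Analysis of the elimination of the levels}\label{sec:analysis}

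Choose integers $0=a_0<a_1<\dots<a_{G+1}=J+1$. \emph{Layer} $g$ consists of the levels $a_g\le j<a_{g+1}$ and has thickness $\sigma_g=a_{g+1}-a_g$. Choose also numbers
\begin{equation}\label{eq:mu}
\mu_0\ge\mu_1\ge\dots\ge\mu_G\ge2\qquad\text{with}\qquad\mu_g\ge m_{a_g}.
\end{equation}

A \emph{variable} is one entry of one of the vectors $\z_t$. It thus has a step, a level and ancestors. For a solver step $t$, put $\mt h_t=\mt 0$ and $\K^{t,t'}=\mt 0$, and denote the answer of the solver by $\mt w_t$. Let $\z_{[g]}$ and $\mt h_{[g]}$ be the stacks of all $\z_t$ and $\mt h_t$ whose level lies in layer $g$. Let $\K_{g,g'}$ be the corresponding blocks of the matrix $(\K^{t,t'})$.

A step couples only equal or neighboring levels. Hence the scheme satisfies the block tridiagonal system
\begin{equation}\label{eq:system}
\begin{aligned}
\z_{[g]}&=\K_{g,g-1}\z_{[g-1]}+\K_{g,g}\z_{[g]}+\K_{g,g+1}\z_{[g+1]}+\mt h_{[g]},\qquad g\ge1,\\
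\z_{[0]}&=\K_{0,0}\z_{[0]}+\K_{0,1}\z_{[1]}+\mt h_{[0]}+\textstyle\sum_t\mt E_t\mt w_t .
\end{aligned}
\end{equation}
The sum runs over the solver steps, and $\mt E_t$ inserts a vector in the position of step $t$. Terms with layer index $G+1$ are omitted throughout.

\subsection{Products of blocks}

A \emph{$g$-product of length $l$} is a matrix
\[
\K_{g_0,g_1}\K_{g_1,g_2}\cdots\K_{g_{l-1},g_l}\qquad\text{with all }g_i\ge g.
\]
For $l=0$ it is the identity on layer $g_0$. An entry of this matrix is a sum over chains of $l+1$ variables, all on levels $\ge a_g$. In a chain with a nonzero contribution the steps decrease strictly, so $l+1\le m_{a_g}\le\mu_g$. Moreover, consecutive variables of the chain have ancestors on level $a_g$ at distance at most $c$, by locality and (H1). We obtain three facts.
\begin{itemize}
\item[(P1)] A $g$-product of length at least $\mu_g$ is zero.
\item[(P2)] An entry of a $g$-product is zero if the step of its column is later than the step of its row.
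\item[(P3)] An entry of a $g$-product is zero unless its row and column have ancestors on level $a_g$ at distance at most $c\mu_g$.
\end{itemize}

Let $\Pc_g^k$ be the linear span of the $g$-products with $g_0=g_l=g$ and $l\ge k$. Concatenating products gives
\begin{equation}\label{eq:ideal}
\Pc_g^k\,\Pc_g^{k'}\subseteq\Pc_g^{k+k'},\qquad
\K_{g,g+1}\,\Pc_{g+1}^k\,\K_{g+1,g}\subseteq\Pc_g^{k+2}.
\end{equation}

For $g=G,\dots,0$ define
\begin{equation}\label{eq:schur}
\mt L_g=\K_{g,g}+\K_{g,g+1}\Rm_{g+1}\K_{g+1,g},\qquad\Rm_g=(\I-\mt L_g)^{-1}.
\end{equation}
These inverses exist for all values of the matrix entries. Indeed, if $g=G$ or $\Rm_{g+1}\in\Pc_{g+1}^0$, then $\mt L_g\in\Pc_g^1$. By \eqref{eq:ideal} and (P1), $\mt L_g$ is nilpotent. The finite Neumann series then gives
\begin{equation}\label{eq:R}
\Rm_g-\I\in\Pc_g^1,
\end{equation}
which continues the induction.

Define, again for $g=G,\dots,0$,
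\begin{equation}\label{eq:descent}
\mt y_g=\Rm_g\bigl(\mt h_{[g]}+\K_{g,g+1}\mt y_{g+1}\bigr).
\end{equation}
We claim that
\begin{align}
\z_{[g]}&=\mt y_g+\Rm_g\K_{g,g-1}\z_{[g-1]},\qquad g\ge1,\label{eq:ascent}\\
\z_{[0]}&=\mt y_0+\textstyle\sum_t\Rm_0\mt E_t\mt w_t.\label{eq:bottom}
\end{align}
To see this, proceed downward from $g=G$ and insert \eqref{eq:ascent} for layer $g+1$ into row $g$ of \eqref{eq:system}. For $g\ge1$ the result is
\[
(\I-\mt L_g)\z_{[g]}=\mt h_{[g]}+\K_{g,g+1}\mt y_{g+1}+\K_{g,g-1}\z_{[g-1]}.
\]
For $g=0$ the last term is replaced by $\sum_t\mt E_t\mt w_t$. Multiplying by $\Rm_g$ proves the claim.

\subsection{Simultaneous computation of the inverses}

In \eqref{eq:schur}, each inversion waits for the previous one. To avoid this, we let the Newton--Schulz iteration for $\Rm_g$ use the current iterate for $\Rm_{g+1}$. Put $\Rm_g^{(0)}=\I$, and for $p\ge1$ let
\begin{equation}\label{eq:newton}
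\begin{aligned}
\mt L_g^{(p)}&=\K_{g,g}+\K_{g,g+1}\Rm_{g+1}^{(p)}\K_{g+1,g},\\
\Rm_g^{(p)}&=2\Rm_g^{(p-1)}-\Rm_g^{(p-1)}\bigl(\I-\mt L_g^{(p)}\bigr)\Rm_g^{(p-1)}.
\end{aligned}
\end{equation}
Write $\mt D_g^{(p)}=\Rm_g-\Rm_g^{(p)}$ for the error and abbreviate $\mt X=\Rm_g^{(p-1)}$. We have
\begin{align*}
(\Rm_g-\mt X)(\I-\mt L_g)(\Rm_g-\mt X)&=\Rm_g-2\mt X+\mt X(\I-\mt L_g)\mt X,\\
\mt L_g-\mt L_g^{(p)}&=\K_{g,g+1}\mt D_{g+1}^{(p)}\K_{g+1,g}.
\end{align*}
Therefore
\begin{equation}\label{eq:error}
\mt D_g^{(p)}=\mt D_g^{(p-1)}(\I-\mt L_g)\mt D_g^{(p-1)}
+\mt X\,\K_{g,g+1}\mt D_{g+1}^{(p)}\K_{g+1,g}\,\mt X .
\end{equation}

It follows that
\begin{equation}\label{eq:doubling}
\mt D_g^{(p)}\in\Pc_g^{2^p}\qquad\text{for all }g\text{ and }p.
\end{equation}
For $p=0$ this is \eqref{eq:R}. For $p\ge1$ we use induction on $p$ and, for fixed $p$, downward induction on $g$. The hypothesis gives $\mt X=\Rm_g-\mt D_g^{(p-1)}\in\Pc_g^0$. By \eqref{eq:ideal}, both terms on the right of \eqref{eq:error} then lie in $\Pc_g^{2^p}$.

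By \eqref{eq:doubling} and (P1), the iteration terminates:
\[
\Rm_g^{(p)}=\Rm_g\qquad\text{for all }p\ge p_g:=\lceil\log\mu_g\rceil.
\]
We call the evaluation of \eqref{eq:newton} \emph{task} $(g,p)$. It is needed only for $1\le p\le p_g$. It uses the results of the tasks $(g,p-1)$ and $(g+1,\min\{p,p_{g+1}\})$, where these exist.

\subsection{The algorithm}

\begin{quote}
\textbf{Algorithm 1} (evaluation of a scheme by layers).
\begin{enumerate}
\item \emph{Setup.} Execute each task $(g,p)$ as soon as its arguments are available.
\item \emph{Descent.} Compute $\mt y_G,\dots,\mt y_0$ from \eqref{eq:descent}.
\item \emph{Coarsest-level solves.} Set $\mt u=\mt y_0$. For each solver step $t$, in the original order, pass block $t^-$ of $\mt u$ to the solver and add $\Rm_0\mt E_t$ times the answer to $\mt u$. At the end set $\z_{[0]}=\mt u$.
\item \emph{Ascent.} Compute $\z_{[1]},\dots,\z_{[G]}$ from \eqref{eq:ascent}.
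\end{enumerate}
\end{quote}

Only phase 3 remains to be justified. Suppose that the calls before step $t$ had the same inputs and outputs as in the original scheme. By \eqref{eq:bottom}, the current $\mt u$ differs from $\z_{[0]}$ by $\sum_{t'\ge t}\Rm_0\mt E_{t'}\mt w_{t'}$. By (P2), block $t^-$ of this sum is zero, because $t^-<t$. The solver thus receives $\z_{t^-}$ and returns $\mt w_t$. By induction, Algorithm~1 reproduces every vector of the scheme.

\subsection{Work and parallel time}

The block $\K_{g,g+1}$ has nonzero columns only on level $a_{g+1}$, and $\K_{g+1,g}$ has nonzero rows only on that level. Task $(g,p)$ therefore needs only the part of $\Rm_{g+1}^{(p)}$ whose rows and columns lie on level $a_{g+1}$. All matrices in the task, including intermediate products, can thus be indexed by variables on the levels $a_g,\dots,\min\{a_{g+1},J\}$. By (H3), the number of these variables is at most
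\[
v_g=c\,\mu_g\,\theta^{J-a_{g+1}}N.
\]

All these matrices are submatrices of linear combinations of $g$-products, so they obey (P3). A ball of radius $c\mu_g$ on level $a_g$ contains at most $c(c\mu_g)^d$ cells. For each step, such a cell is the ancestor of at most $c^{\sigma_g+1}$ of our variables, and there are at most $\mu_g$ steps. Each row therefore has at most
\[
w_g=c^{\sigma_g+d+2}\mu_g^{d+1}
\]
positions that (P3) allows to be nonzero. We store and compute only these positions.

A product of two such matrices costs $O(v_gw_g^2)$ operations. Each entry is a sum of at most $w_g$ products, so the time is $O(\log w_g)=O(\tau_g)$, where
\[
\tau_g=\sigma_g+\log\mu_g.
\]
A task consists of a bounded number of matrix products and sums. The $p_g$ tasks of layer $g$ thus need $O(W_g)$ operations, where
\begin{equation}\label{eq:Wg}
W_g=\theta^{J-a_{g+1}}N\,c^{2\sigma_g}\mu_g^{2d+3}\log\mu_g .
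\end{equation}

Let $C\tau_g$ bound the time of a task in layer $g$, and let $\tau=\max_g\tau_g$. By induction over its two dependencies, task $(g,p)$ is finished at time
\[
C\Bigl(\sum_{g'\ge g}\tau_{g'}+(p-1)\tau\Bigr).
\]
Since $p\le p_0$, the setup takes time $O(\sum_g\tau_g+\tau\log\mu_0)$.

The descent and the ascent multiply each of $\Rm_g$, $\K_{g,g+1}$ and $\K_{g+1,g}$ by at most two vectors. For layer $g$ this takes $O(v_gw_g)$ operations and time $O(\tau_g)$. Phase 3 uses each stored entry of $\Rm_0$ at most once. The matrix $\Rm_0\mt E_t$ has $n_0$ columns, so each update of $\mt u$ takes time $O(\log(2n_0))$. We have proved the following result.

\begin{theorem}\label{thm:general}
Consider a scheme with $q$ solver steps on a hierarchy satisfying \textup{(H1)--(H3)}. For any choice of layers and of numbers \eqref{eq:mu}, Algorithm~1 computes all vectors of the scheme exactly and makes the same $q$ solver calls. Including the setup, its work is $O(\sum_gW_g)$, with $W_g$ from \eqref{eq:Wg}, and its parallel time is
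\[
O\Bigl(\sum_g\tau_g+\log\mu_0\cdot\max_g\tau_g+q\log(2n_0)\Bigr)+T_0,
\qquad\tau_g=\sigma_g+\log\mu_g.
\]
\end{theorem}

One inner product on the coarsest level already takes time of order $\log(2n_0)$. For a solver that computes at least one residual norm per call, the term $q\log(2n_0)$ is therefore $O(T_0)$.

\section{Effects of the choice of the cycle}\label{sec:cycles}

\subsection{Cycles with polynomially many visits}\label{sec:poly}

Assume that, for some $s\ge2$ and a fixed $\kappa\ge0$,
\begin{equation}\label{eq:poly}
m_j\le s\,(J-j+2)^\kappa,\qquad j=0,\dots,J.
\end{equation}
We take $\mu_g=s(J-a_g+2)^\kappa$. With one level per layer, Theorem~\ref{thm:general} would give only $O(J\log J)$ for FMG. We therefore let the layers become thicker toward the coarse end.

The layers are constructed from the finest one downward. Given $a_{g+1}>0$, put
\[
i_g=J-a_{g+1}+3\ge2,\qquad
\sigma_g=\min\Bigl\{a_{g+1},\ \bigl\lceil\tfrac14\log_c(s\,i_g)\bigr\rceil\Bigr\},\qquad
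a_g=a_{g+1}-\sigma_g.
\]
We stop when level $0$ is reached and number the layers accordingly. Then
\begin{equation}\label{eq:sizes}
c^{2\sigma_g}\le c^2(s\,i_g)^{1/2},\qquad
J-a_g+2=i_g+\sigma_g-1\le i_g+\log(s\,i_g)\le3\,i_g\log s .
\end{equation}
In particular, $\mu_g\le s(3i_g\log s)^\kappa$.

For the work, insert these bounds into \eqref{eq:Wg}. With a constant $e$ depending on $d$ and $\kappa$, we get
\begin{equation}\label{eq:layerwork}
W_g=O\bigl(\theta^{i_g}\,i_g^{\,e}\,s^{2d+7/2}(\log s)^e\,N\bigr)
=O\bigl(\theta^{i_g/2}s^{2d+4}N\bigr).
\end{equation}
The integers $i_g$ are distinct, so $\sum_gW_g=O(s^{2d+4}N)$.

For the time, \eqref{eq:sizes} gives $\tau_g=O(\log(s\,i_g))$. Every layer except possibly the coarsest has $\sigma_g\ge\frac14\log_c(s\,i_g)$, and hence $\tau_g=O(\sigma_g)$. The thicknesses add up to $J+1$, and $i_g\le J+2$. Therefore
\begin{equation}\label{eq:sumtau}
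\sum_g\tau_g=O(J+\log s).
\end{equation}
Both $\log\mu_0$ and $\max_g\tau_g$ are $O(\log s+\log(J+2))$, so their product is $O(J+\log^2s)$. Theorem~\ref{thm:general} now gives our main estimate.

\begin{theorem}\label{thm:poly}
Assume \textup{(H1)--(H3)}, and let a scheme with $q$ solver steps satisfy \eqref{eq:poly}. Then all its vectors can be computed exactly, with the same solver calls, in work $O(s^{2d+4}N)$ and parallel time
\[
O\bigl(J+\log^2s+q\log(2n_0)\bigr)+T_0 .
\]
Both bounds include the setup. For bounded $s$ and $q=0$, the work is $O(N)$ and the time is $O(\log N)$.
\end{theorem}

With bounded $s$, the theorem covers FMG, the F-cycle, and the $\kappa$-cycles of \cite{AY} for every fixed $\kappa$. It also covers $s$ V-cycles. If $q=0$, these take time $O(\log N+\log^2s)$, so up to $2^{\sqrt{\log N}}$ V-cycles can be evaluated in time $O(\log N)$.

With an arbitrary coarsest-level solver, $s$ V-cycles take time $O(\log N+s\log(2n_0))+T_0$. Since the iterates are unchanged, the error estimates and stopping criteria of \cite{VCS} continue to apply under their hypotheses.

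\subsection{Full multigrid with almost no additional work}

The constant in the work bound of Theorem~\ref{thm:poly} is large. For FMG it can be removed by executing the last few stages in the usual way.

Compute the vectors $\mt b_j$ as usual, in time $O(J)$. For $0\le k<J$, the stages $0,\dots,J-k$ form a scheme on the levels $0,\dots,J-k$. This hierarchy satisfies (H1)--(H3) with the same constants. By Theorem~\ref{thm:poly}, these stages can be evaluated with at most
\[
C\,n_{J-k}\le C\,c\,\theta^kN
\]
operations, where $C$ does not depend on $J$ or $k$. Apart from the solver calls, this takes time $O(J\log(2n_0))$.

Given $0<\delta\le1/2$, let $k\ge0$ be the smallest integer with $Cc\,\theta^k\le\delta$. Then $k=O(\log(1/\delta))$. The remaining $k$ stages contain $\nu k$ V-cycles, and their usual execution takes time $O(kJ)$ apart from the solver calls. If $k\ge J$, we execute all of FMG in the usual way, which also takes time $O(kJ)$ apart from the calls. This yields the following theorem.

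\begin{theorem}\label{thm:fmg}
Assume \textup{(H1)--(H3)}. Consider FMG with a fixed number of V-cycles per stage, local linear smoothers and transfer operators, local system matrices, and an arbitrary coarsest-level solver. For every $0<\delta\le1/2$, its output can be computed exactly, with the same solver calls and at most $\delta N$ more operations than in the usual execution, in parallel time
\[
O\bigl(\log(1/\delta)\log N+J\log(2n_0)\bigr)+T_0.
\]
If $\delta$ is fixed, and $n_0$ and the cost of one solver call are bounded, the total work is $O(N)$ and the parallel time is $O(\log N)$.
\end{theorem}

Every accuracy result for such an FMG method is thus also a result about a solver of logarithmic parallel time, whatever the underlying equation.

\subsection{Repeated V-cycles with a stored setup}

The setup depends only on the matrices. It can be reused for later cycles and for other right-hand sides. We show that a block of $s\ge2$ V-cycles then costs only $O(sN)$ operations. As in \cite{LRT}, the finest levels are run twice.

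Use the layers of Section~\ref{sec:poly}. Choose an integer $k=O(\log s)$, $k\ge2$, with $\theta^{k/2}s^{2d+4}\le1$. Let $g^*$ be the smallest index with $i_{g^*}\le k$. By \eqref{eq:sizes}, the layers $g\ge g^*$ contain $O(\log s)$ levels. Executing the steps on these levels in their original order takes $O(sN)$ operations and time $O(s\log s)$, apart from solver calls. If $g^*=0$, this is the whole block.

Otherwise, note that the derivation of \eqref{eq:ascent} for $g=g^*$ uses only the rows $g\ge g^*$ of \eqref{eq:system}. It is valid for any value of $\z_{[g^*-1]}$. Executing the steps of these layers with $\z_{[g^*-1]}$ replaced by zero therefore produces $\mt y_{g^*}$. We then perform phases 2--4 of Algorithm~1 on the layers $g<g^*$. By \eqref{eq:layerwork} and \eqref{eq:sumtau}, this takes $O(N)$ operations and time $O(J+s\log(2n_0))+T_0$. Finally, we execute the steps of the layers $g\ge g^*$ again, now with the correct $\z_{[g^*-1]}$. We obtain the next statement.

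\begin{theorem}\label{thm:stored}
Assume \textup{(H1)--(H3)}, let $s\ge2$, and consider a V-cycle with local linear components and an arbitrary coarsest-level solver. There is a setup of work $O(s^{2d+4}N)$ and time $O(\log N+\log^2s)$ that depends only on the matrices. After it, any $s$ consecutive cycles can be evaluated exactly in work $O(sN)$ and parallel time $O(\log N+s\log(sn_0))+T_0$.
\end{theorem}

For $s$ of order $\log N$ and a coarsest level of bounded size and cost, one V-cycle then takes work $O(N)$ and time $O(\log\log N)$ on average.

\subsection{Cycles with exponentially many visits}

Assume now that $q=0$ and $m_j\le C\gamma^{J-j}$, with constants $C\ge2$ and $\gamma>1$. Take one level per layer, so that $a_g=g$, and let $\mu_g=C\gamma^{J-g}$. Then
\[
W_g=O\bigl((\theta\gamma^{2d+3})^{J-g}(J-g+1)N\bigr),\qquad\tau_g=O(J),\qquad\log\mu_0=O(J).
\]
Inserting these bounds into Theorem~\ref{thm:general} gives the following.

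\begin{theorem}\label{thm:W}
Assume \textup{(H1)--(H3)}. A scheme with $q=0$ and $m_j=O(\gamma^{J-j})$, where $\gamma>1$ and $\theta\gamma^{2d+3}<1$, can be evaluated exactly in work $O(N)$ and parallel time $O(\log^2N)$.
\end{theorem}

For standard coarsening in two or three dimensions, $\theta=2^{-d}$. The theorem then covers a cycle that makes two recursive calls on every fourth level, for which $\gamma=2^{1/4}$. The usual execution of that cycle takes time of order $N^{1/(4d)}$. The ordinary W-cycle is covered only under aggressive coarsening.

\section{Counting bit operations}\label{sec:bits}

The time bounds do not rely on treating an operation on long numbers as a single step. Consider a scheme with $m\ge2$ steps and $q=0$. Suppose that the entries of all $\K^{t,t'}$ and $\mt h_t$ are \emph{$\beta$-bit numbers}, by which we mean multiples of $2^{-\beta}$ of modulus at most $2^\beta$, with an integer $\beta\ge1$.

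The vectors $\hat\z_t=2^{\beta t}\z_t$ satisfy a scheme with the integer data $2^{\beta(t-t')}\K^{t,t'}$ and $2^{\beta t}\mt h_t$. In \eqref{eq:step}, each variable depends directly on at most $Cm$ earlier variables, for a constant $C$. Induction on $t$ gives $\|\z_t\|_\infty\le((Cm+1)2^\beta)^t$. Hence there is an integer $Q\ge m$ with
\[
Q=O\bigl(m(\beta+\log m)\bigr),\qquad\|\hat\z_t\|_\infty<2^{Q-1}\quad\text{for all }t.
\]
Algorithm~1 contains no division. We may therefore run it modulo $2^Q$ and still recover all $\hat\z_t$, whatever the size of the intermediate integers.

Use the layers of Section~\ref{sec:poly} with $s=Q$ and $\kappa=0$, so that $\tau_g\ge\log Q$. A sum of $w$ products modulo $2^Q$ is a sum of $wQ$ partial products. Carry-save addition \cite{Wallace}, followed by one carry-lookahead addition, evaluates it with $O(wQ^2)$ gates in depth $O(\log(wQ))$. For $w\le w_g$, this depth is $O(\tau_g)$. Every matrix operation thus keeps its time bound, and the work grows by a factor $O(Q^2)$. This proves the bit-level version of Theorem~\ref{thm:poly}.

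\begin{theorem}\label{thm:bits}
Assume \textup{(H1)--(H3)}. A scheme with $m\ge2$ linear steps, no solver steps and $\beta$-bit data can be evaluated exactly by a Boolean circuit with gates of fan-in two, of size $(m\beta)^{O(1)}N$ and depth $O(\log N+\log^2(m\beta))$. The circuit takes the entries of both the matrices and the vectors as inputs.
\end{theorem}

For FMG with a linear coarsest-level solve of bounded size and $\beta=(\log N)^{O(1)}$, the size is $N(\log N)^{O(1)}$ and the depth is $O(\log N)$.

\section{Elliptic problems with bounded measurable coefficients}\label{sec:pde}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. Let $k$ be a measurable matrix-valued function, not necessarily symmetric, with
\begin{equation}\label{eq:elliptic}
\xi^\top k(x)\xi\ge|\xi|^2,\qquad|k(x)\xi|\le\Lambda|\xi|
\end{equation}
for all $\xi\in\R^d$ and almost all $x$. For $f\in H^{-1}(\Omega)$, let $u\in H^1_0(\Omega)$ solve $-\nabla\cdot(k\nabla u)=f$. We write $|v|_1=\|\nabla v\|_{L^2}$.

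Fix a conforming simplicial mesh $\mathcal T_0$ with an interior vertex. Let $\mathcal T_j$ be obtained by $j$ standard uniform refinements, which halve the edges and preserve shape regularity. Let $V_j\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_j$, identified with their nodal vectors. Let $u_j\in V_j$ be the Galerkin solution, and put $u_{-1}=0$.

The inputs are the stiffness matrix $\A_J$ and the load vector $\mt b$. The matrices $\A_{j-1}=\mt P_j^\top\A_j\mt P_j$ and the vectors $\mt b_j$ are obtained from them in work $O(N)$ and time $O(J)$. We measure FMG accuracy by
\[
\varepsilon_J=\max_{-1\le j\le J}2^{-(J-j)}|u-u_j|_1 .
\]
This quantity requires no regularity. If the discretization errors are $O(2^{-\alpha j})$ for some $0<\alpha\le1$, then $\varepsilon_J=O(2^{-\alpha J})$.

We use the additive preconditioner of \cite{BPX},
\[
\mt B_0=\I,\qquad\mt B_j=2^{j(d-2)}\I+\mt P_j\mt B_{j-1}\mt P_j^\top .
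\]
Its optimality is the only result from multigrid convergence theory that we need \cite{Oswald,BY}. It states that there are $c_1,c_2>0$, depending only on $\Omega$ and $\mathcal T_0$, such that
\begin{equation}\label{eq:bpx}
c_1|v|_1^2\le\mt v^\top\mt B_j^{-1}\mt v\le c_2|v|_1^2\qquad\text{for all }j\text{ and }v\in V_j.
\end{equation}

Let $\omega$ be the largest power of two with $\omega\le c_1^2/(c_2\Lambda^2)$. The iteration
\begin{equation}\label{eq:richardson}
\mt x\leftarrow\mt x+\omega\mt B_j(\mt b_j-\A_j\mt x)
\end{equation}
is a V-cycle in the sense of Section~\ref{sec:notation}, with no solver step. Appendix~\ref{app} shows that $\nu$ iterations reduce the error in $|\cdot|_1$ by at least the factor
\begin{equation}\label{eq:eta}
\eta_\nu=(c_2/c_1)^{1/2}(1-\omega/c_2)^{\nu/2}.
\end{equation}

Fix $\nu$ with $\eta_\nu\le1/5$, and run FMG with \eqref{eq:richardson}. In stage $0$ we use the same iteration, started from zero. Let $e_j$ be the distance in $|\cdot|_1$ between $u_j$ and the result of stage $j$, and put $e_{-1}=0$. Then
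\[
e_j\le\tfrac15\bigl(e_{j-1}+|u_j-u_{j-1}|_1\bigr)\le\tfrac15\bigl(e_{j-1}+3\cdot2^{J-j}\varepsilon_J\bigr).
\]
By induction, $e_j\le2^{J-j}\varepsilon_J$, and so $e_J\le\varepsilon_J$. This scheme satisfies \eqref{eq:poly} with $\kappa=2$ and bounded $s$.

To reach a relative error $\epsilon$ instead, it suffices to apply \eqref{eq:richardson} $O(\log(1/\epsilon))$ times on level $J$, starting from zero. This scheme satisfies \eqref{eq:poly} with $\kappa=1$ and $s=O(\log(1/\epsilon))$. It has $O(J\log(1/\epsilon))$ steps. Apart from $\A_J$ and $\mt b$, its data are $O(J)$-bit numbers, since the entries of $\mt P_j$ are $0$, $\frac12$ or $1$. Theorems~\ref{thm:poly} and~\ref{thm:bits} now give the following.

\begin{theorem}\label{thm:pde}
For the discretization above and every measurable coefficient satisfying \eqref{eq:elliptic}, the following hold with constants that depend on the problem only through $\Omega$, $\mathcal T_0$ and $\Lambda$. All setup is included.
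\begin{enumerate}
\item[(a)] A function $\tilde u\in V_J$ with $|u_J-\tilde u|_1\le\varepsilon_J$ can be computed in work $O(N)$ and parallel time $O(\log N)$.
\item[(b)] For $0<\epsilon\le1/4$, a function $\tilde u\in V_J$ with $|u_J-\tilde u|_1\le\epsilon|u_J|_1$ can be computed in work $O(N\log^{2d+4}(1/\epsilon))$ and parallel time $O(\log N+(\log\log(1/\epsilon))^2)$.
\item[(c)] Suppose that $\A_J$ and $\mt b$ consist of $\beta$-bit numbers, and that $\beta$ and $\log(1/\epsilon)$ are bounded by a fixed power of $\log N$. Then the function in \textup{(b)} is computed by a Boolean circuit of size $N(\log N)^{O(1)}$ and depth $O(\log N)$.
\end{enumerate}
\end{theorem}

\section{Conclusions and open problems}\label{sec:concl}

On local hierarchies with linear smoothers, the $\log^2N$ parallel time of full multigrid comes from the order in which it is usually evaluated. With a coarsest level of bounded size and cost, the same vector can be obtained in time $O(\log N)$ with an arbitrarily small fixed fraction of additional work. An approximate coarsest-level solver fits into the construction unchanged, and all its calls take place between one descent and one ascent.

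These are complexity results, and we report no numerical experiments. The constants are large, and we make no claim of a speedup at present problem sizes. Theorem~\ref{thm:bits} controls the word length by computing exactly. The behavior of Algorithm~1 in fixed floating-point precision remains to be studied.

We do not know whether $s$ V-cycles can be evaluated in time $O(\log N+s)$ with work $O(sN)$ when the setup is counted. The W-cycle with standard coarsening is also open. Nonlocal smoothers, Krylov acceleration on the fine levels, and nonlinear cycles such as the full approximation scheme fall outside our definition of a scheme.

\appendix
\section{Verification of (H1)--(H3) and of \eqref{eq:eta}}\label{app}

Take the closed simplices of $\mathcal T_j$ as cells, and call two of them adjacent if they intersect. The parent of a simplex is the simplex of $\mathcal T_{j-1}$ that contains it. Assign each interior vertex to one simplex containing it.

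A cell then has at most $d+1$ unknowns and $2^d$ children. Intersecting simplices have intersecting parents, which gives (H1). The simplices of $\mathcal T_j$ have diameter of order $2^{-j}$ and volume of order $2^{-jd}$. A graph ball of radius $r$ lies in a Euclidean ball of radius $O(r2^{-j})$, so comparing volumes gives (H2). Since $n_j$ is of order $2^{jd}$, (H3) holds with $\theta=2^{-d}$.

Two vertices coupled by $\A_j$ lie in a common simplex, so their cells are at distance at most two. If $\mt P_j$ couples a fine vertex to a coarse vertex, then every coarse simplex containing the former also contains the latter. Their ancestors on level $j-1$ are therefore equal or adjacent. Thus $\A_j$, $\mt P_j$ and $\mt P_j^\top$ are local.

For \eqref{eq:eta}, let $\|\mt v\|_*^2=\mt v^\top\mt B_j^{-1}\mt v$. By \eqref{eq:elliptic} and \eqref{eq:bpx},
\[
\mt v^\top\A_j\mt v\ge c_2^{-1}\|\mt v\|_*^2,\qquad
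\mt w^\top\A_j\mt v\le\Lambda c_1^{-1}\|\mt w\|_*\|\mt v\|_* .
\]
Taking $\mt w=\mt B_j\A_j\mt v$ gives $\|\mt B_j\A_j\mt v\|_*\le\Lambda c_1^{-1}\|\mt v\|_*$. By the choice of $\omega$,
\[
\|(\I-\omega\mt B_j\A_j)\mt v\|_*^2
\le\Bigl(1-\frac{2\omega}{c_2}+\frac{\omega^2\Lambda^2}{c_1^2}\Bigr)\|\mt v\|_*^2
\le\Bigl(1-\frac{\omega}{c_2}\Bigr)\|\mt v\|_*^2 .
\]
Applying this $\nu$ times and returning to $|\cdot|_1$ by \eqref{eq:bpx} gives \eqref{eq:eta}.

\end{document}
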